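\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\PN}{\mathcal P_N}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ul}{\underline}

\title{Sharp Thresholds for Estimating the Mutual Information of\\ Smooth Multivariate Relationships with Unknown Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor estimators need a sample size exponential in the true mutual information (MI). We determine how much of this cost every estimator must pay when each variable is recorded through an unknown increasing function. In our model a fixed number $d\ge3$ of variables satisfy $Y=f(X)+\sigma\xi$, where $f$ is smooth with nonvanishing partial derivatives. The input $X$ has a smooth positive density on a cube, or is Gaussian with $f$ linear. The noise density lies in a compact class with exponential tails. When the MI $I$ can be as large as $\alpha\log N$ for $N$ samples, we find the exact limiting minimax error for all $\alpha>1/2$ outside the sequence $5/4,7/6,9/8,\dots$ The $k$-th moment of the noise can be recovered when $\alpha<1+1/(2k)$ and cannot when $\alpha>1+1/(2k)$. The error is half the largest entropy range that the recoverable moments leave open. For noise of known shape the sample complexity is therefore $\exp((4/5+o(1))I)$, whatever the value of $d\ge 3$. The upper bound comes from a rank-based estimator that is given neither $f$ nor the law of $X$. The lower bound holds even if both are known and the marginal transformations tend to the identity in $C^1$.
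\end{abstract}

\section{Introduction}

Mutual information does not change when each variable is replaced by an increasing function of itself. This is much of its appeal for comparing relationships among unlike quantities \citep{kinney}. It does not matter whether the analyst recorded a quantity, its logarithm, or the reading of an uncalibrated instrument. In practice MI has to be estimated from samples, and the relationships of greatest interest are often the strongest ones.

\citet{gao15a} showed that these are the hardest for nearest-neighbor estimators such as that of \citet{kraskov}, which need exponentially many samples in the true MI. They traced the failure to an assumption of local uniformity and proposed a correction by local PCA. They used it to search for \emph{synergistic} triplets, in which three variables are strongly related although no two of them are. Their work raises a basic question: is the exponential cost a defect of particular estimators, or must every method pay it? If the measurement scales are known, it can be absent. For Gaussian data, for instance, the error of the log-determinant estimator is bounded independently of the strength of dependence.

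We answer the question for smooth synergistic relationships with unknown scales. Here $d\ge3$ variables satisfy $Y=f(X)+\sigma\xi$, with a smooth input density, a smooth $f$ whose partial derivatives do not vanish, and light-tailed noise. The MI is $\log(1/\sigma)+O(1)$.

The first contribution is a lower bound for all estimators. If $\sigma=N^{-\alpha}$ and $\alpha>1+1/(2k)$, then two noise laws with the same first $k-1$ moments cannot be told apart. The transformations that hide the difference tend to the identity in $C^1$. In this model, then, no local correction can remove the exponential cost.

The second contribution is an estimator that matches this bound for every $k\ge2$. Normalized ranks locate a sample only to within about $N^{-1/2}$, and adjacent samples are about $N^{-1}$ apart. Nevertheless the ranks determine the noise level nearly down to $N^{-5/4}$, its skewness nearly down to $N^{-7/6}$, and so on. Together the two results give the exact limiting minimax error between consecutive thresholds.

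Sec.~\ref{sec:model} defines the model and states the main theorem. Sec.~\ref{sec:lower} gives the lower bound and Sec.~\ref{sec:upper} the estimator. Sec.~\ref{sec:examples} works out examples, including nearly singular Gaussian copulas. Related work and open questions follow. The two long proofs are in the appendices.

\section{Estimation of Mutual Information with Unknown Marginals}\label{sec:model}

\subsection{Basic Definitions}

Fix $d\ge3$ and put $m=d-1$. Let $X\in\R^m$ have density $p$, let $\xi\in\R$ be independent of $X$ with density $g$, and let
\[
Y=f(X)+\sigma\xi,\qquad Z=(X,Y),\qquad W=T(Z)=(T_1(Z_1),\dots,T_d(Z_d)).
\]
The $T_a$ are unknown, continuous and strictly increasing. We observe $N$ independent copies of $W$. Write $H$ for differential entropy in nats. As in \citet{gao15a}, the target is the multi-information, which is the same for $W$ and $Z$:
\begin{equation}\label{eq:I}
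I=\sum_{a=1}^dH(Z_a)-H(Z)=I(X)+H(Y)-\log\sigma-H(g).
\end{equation}
Here $I(X)$ is the multi-information of the inputs.

\paragraph{Relationships} We call $(p,f)$ \emph{admissible} in either of two cases:
\begin{enumerate}
\item[(a)] $X$ takes values in $[0,1]^m$, both $p>0$ and $f$ are $C^\infty$ on this closed cube, each $\partial_af$ is nonzero almost everywhere, and $H(f(X))$ is finite;
\item[(b)] $X$ is a nondegenerate Gaussian vector and $f$ is linear with all coefficients nonzero.
\end{enumerate}
An admissible pair is \emph{monotone} if no $\partial_af$ vanishes anywhere. In that case every two coordinates of $Z$ have a bounded joint density, uniformly in the noise. For $(X_a,Y)$ in case (a), this follows by substituting $f(x)$ for an input other than $x_a$.

\paragraph{Noise} A \emph{noise class} is a nonempty $L^1$-compact set $\G$ of densities with mean $0$, variance $1$, and a common bound $g(t)\le Le^{-|t|/L}$. By dominated convergence, $H(g)$ and the moments $\mu_l(g)$ are continuous on $\G$. For $k\ge2$ define
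\[
\Delta_k=\max\{|H(g)-H(\tilde g)|:\ g,\tilde g\in\G,\ \mu_l(g)=\mu_l(\tilde g)\text{ for all }l\le k\}.
\]
Densities with exponential tails are determined by their moments, so compactness gives $\Delta_k\downarrow0$.

As $\sigma\to0$ we have $H(Y)\to H(f(X))$ uniformly over $\G$. Indeed, adding independent noise cannot decrease entropy, and entropy is upper semicontinuous under weak convergence with converging second moments. In particular $I=\log(1/\sigma)+O(1)$.

\subsection{The Minimax Error}

Fix $(p,f)$ and $\G$. For $\alpha>1/2$, let $\PN(\alpha)$ consist of the laws of $W$ with $N^{-\alpha}\le\sigma\le N^{-1/2}$, $g\in\G$ and $T$ arbitrary. These are strongly dependent laws with $I\le\alpha\log N+O(1)$. Let $\err(\alpha)$ be the infimum of those $\varepsilon$ for which some sequence of possibly randomized estimators satisfies
\[
\sup_{\PN(\alpha)}\Pr(|\hat I-I|>\varepsilon)\to0 .
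\]

\begin{theorem}[Limiting minimax error]\label{thm:main}
For $d\ge3$, every monotone admissible $(p,f)$ and every noise class $\G$,
\[
\err(\alpha)=
\begin{cases}
0,& \frac12<\alpha\le1,\\[2pt]
\Delta_k/2,& 1+\frac1{2k+2}<\alpha<1+\frac1{2k},\quad k=2,3,\dots,\\[2pt]
\infty,&\alpha>\frac54 .
\end{cases}
\]
\end{theorem}

The answer does not depend on $d$, $p$ or $f$. It follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\section{Limitations of All MI Estimators}\label{sec:lower}

In this section we show that very small distortions of the marginals are enough to hide the noise.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and let $(p,f)$ be monotone and admissible. Let $k\ge2$, and let $g_0,g_1$ be densities bounded by $Le^{-|t|/L}$ whose moments of order less than $k$ agree. Let $\sigma=N^{-\alpha}$ with $\alpha>1+1/(2k)$. Then there is a random smooth $T$, independent of the latent sample, with
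\[
\sup_z|T_a(z)-z|+\sup_z|T_a'(z)-1|=O(1/\log N),
\]
such that the laws of the observed sample under $g_0$ and under $g_1$ have total variation distance tending to $0$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The value of $I$ does not depend on $T$. If two hypotheses have values of $I$ more than $2\varepsilon$ apart, then an estimator accurate to $\varepsilon$ distinguishes them. For hypotheses as in Theorem~\ref{thm:lower}, every estimator therefore fails with probability at least $1/2-o(1)$ under one of them, for some $T$.

If $\alpha>1+1/(2k+2)$, apply the theorem with $k+1$ in place of $k$ to a pair attaining $\Delta_k$. By \eqref{eq:I}, the two values of $I$ differ by $\Delta_k+o(1)$. If $\alpha>5/4$, apply it with $k=2$ to $g\in\G$ and $A^{-1}g(\cdot/A)$, that is, to noise levels $\sigma$ and $A\sigma$. The values of $I$ differ by $\log A+o(1)$, and $A>1$ is arbitrary.
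\end{proof}

Where do the exponents come from? A distortion that wiggles on a scale just below $1/N$ moves most samples independently of one another, by nearly $1/N$. It acts like measurement error of that size. Under such error, the empirical $k$-th moment of the residuals fluctuates by about $N^{-k}N^{-1/2}$. The two hypotheses differ in that moment by about $\sigma^k$. These quantities balance at $\sigma=N^{-1-1/(2k)}$.

The proof must also deal with the many samples that nearly tie in one coordinate, since they are moved together in that coordinate. When $d\ge3$, the near ties typically form a forest. Working outward from the root of each tree, one can still move every residual separately.

\section{A Rank-based Estimator with Optimal Exponents}\label{sec:upper}

An arbitrary $T$ can do far more than wiggle on the scale $1/N$. We now show that, at the level of exponents, it does no more harm.

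Fix $k\ge2$ and $\alpha<1+1/(2k)$. Choose $\delta\in(0,1/10)$ with $(k+2)\delta<\frac12-k(\alpha-1)_+$, and put
\[
K=N^{1-\delta},\quad M=\lceil5/\delta\rceil,\quad \kappa=\frac{\delta}{20d(M+2)},\quad \omega=N^\kappa,\quad s=\lceil4/\kappa\rceil .
\]
Set aside $J$ samples as \emph{anchors}. We estimate the local contribution to $I$ at each anchor and average the results. The other samples are split into a bounded number of batches of size $n\asymp N$, and every operation below uses fresh batches.

Let $U_a=F_a(Z_a)$, where $F_a$ is the distribution function of $Z_a$. We describe the procedure in terms of $U$, but it only compares values within a coordinate, so it can be run on $W$. For $v\in\R^d$ write $\ul v=(v_1,\dots,v_m)$. Let $o\in\R^d$ list the empirical distribution functions of one batch, evaluated at the anchor.

\paragraph{Rulers} For each coordinate $a$, take the $a$-th coordinates of a Poisson$(K)$ number of samples from a separate batch. They form a Poisson process of rate $K$ on $[0,1]$. Keep every $M$-th point, starting from a uniformly random offset. The kept points cut $[0,1]$ into \emph{cells}. Let $\bar u$ be the midpoint of the cell containing $u$, and let $e_a(u)=\bar u-u$.

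We can see which cell a sample falls in, but not where the cell lies. However, the law of the rounding error is known. If the ruler is extended to a stationary process on $\R$, then $Ke_a(u)$ has the law of $\Lambda$, the product of independent Gamma$(M+1,1)$ and Uniform$(-\frac12,\frac12)$ variables.

\paragraph{Calibrating the Rulers} A \emph{scale} is a map $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_d(u_d))$ with $\varphi_a$ constant on the cells of ruler $a$. Initially, $\varphi_a$ is the number of Poisson points to the left of the cell, divided by $K$. We improve it by using the relationship itself. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Given a radius $h$, put $h_1=h/\omega$ and $h_2=h/\omega^2$.

The operation $\textsc{Fit}(\varphi,h)$ uses the weight $w(v)=\prod_{b\le m}\chi((v_b-o_b)/h_1)$. It returns the function $R(v)=v_d-P(\ul v)$, with $P$ a polynomial of degree at most $s$, that minimizes the batch sum of $w(\varphi(U))R(\varphi(U))^2$.

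The operation $\textsc{Update}(\varphi,R,h)$ treats each coordinate $a$ with its own batch. Fix any $a^*\ne a$. Retain each sample with probability $w_a(\varphi(U))$, where
\[
w_a(v)=\mathbf 1\{|v_{a^*}-o_{a^*}|\le h/2\}\prod_{b\ne a,a^*}\chi((v_b-o_b)/h_1).
\]
On each cell with $|\varphi_a-o_a|\le2h_2$, subtract from $\varphi_a$ the average of $(R/\partial_aR)(\varphi(U))$ over the retained samples in that cell. Other cells are unchanged. All coordinates are updated from the same input $\varphi$.

This works because the samples in one cell of ruler $a$ are spread over many cells of every other ruler. The errors of the other rulers therefore average to a \emph{smooth} function of $u_a$, which the next fit absorbs.

\paragraph{Removing the Rounding Error} After calibration, a residual is essentially the sum of the noise, a rounding error and a centered calibration error. The last two can be much larger than the noise. We remove the calibration error by multiplying residuals from independent updates $\varphi^{(1)},\dots,\varphi^{(k)}$. We remove the rounding error by using its law. For $\nu\in\R^d$ define polynomials $\beta_j(\nu)$ by
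\[
\sum_{j\ge0}\beta_j(\nu)\frac{z^j}{j!}=\prod_{a=1}^d\big(\E e^{z\nu_a\Lambda/K}\big)^{-1}.
\]
Let $\varphi^{(0)}$ be one more independent update, let $V=\varphi^{(0)}(U)$, and let $\E_n$ denote a batch average. For $2\le l\le k$ put
\begin{equation}\label{eq:mom}
\hat\mu_l=\frac1{\E_nw(V)}\,\E_n\Big[w(V)\sum_{j=0}^l\binom lj\beta_{l-j}(\nabla R(V))\prod_{i=1}^jR(\varphi^{(i)}(U))\Big],
\qquad \hat c=\frac{\E_nw(V)}{\int w\,d\ul v}.
\end{equation}
Finally, let $\hat H$ be the midpoint of the smallest and largest values of $H$ on
\begin{equation}\label{eq:set}
\{g\in\G:\ |\mu_l(g)-\hat\mu_l/\hat\mu_2^{l/2}|\le1/\log N\text{ for }2\le l\le k\}.
\end{equation}
Algorithm~\ref{alg} collects the steps. If any step is undefined, it returns $0$.

\begin{algorithm}[h]
\caption{\textbf{Mutual Information Estimation with Calibrated Ranks}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} ranks of $N$ samples; $k$, $\alpha$, $\G$, $J$
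\For{each of the $J$ anchors}
\State Compute $o$, the rulers and the initial scale $\varphi$; set $h\gets1/\omega$
\For{$M$ rounds}
\State $R\gets\textsc{Fit}(\varphi,h)$; \ $\varphi\gets\textsc{Update}(\varphi,R,h)$; \ $h\gets h/\omega^2$
\EndFor
\State $R\gets\textsc{Fit}(\varphi,h)$; \ $\varphi^{(j)}\gets\textsc{Update}(\varphi,R,h)$ for $j=0,\dots,k$; \ $h\gets h/\omega^2$
\State $R\gets\textsc{Fit}(\varphi^{(0)},h)$
\State With this $R$ and its weight $w$, compute $\hat\iota=\log\hat c-\frac12\log\hat\mu_2-\hat H$
\EndFor
\State \textbf{Output:} $\hat I_J$, the average of the $J$ values of $\hat\iota$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $d\ge3$, let $(p,f)$ be admissible but not necessarily monotone, and let $\G$ be a noise class. Let $k\ge2$ and $1/2<\alpha<1+1/(2k)$. Then for every $\varepsilon>0$,
\[
\lim_{J\to\infty}\limsup_{N\to\infty}\ \sup_{\PN(\alpha)}\Pr\big(|\hat I_J-I|>\Delta_k/2+\varepsilon\big)=0 .
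\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Letting $J$ grow slowly enough with $N$ gives $\err(\alpha)\le\Delta_k/2$. For $\alpha\le1$ this holds for every $k$, and $\Delta_k\to0$. This completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $k$ is the least integer $k\ge2$ with $\Delta_k=0$. Then consistent estimation over $\PN(\alpha)$ is possible for $\alpha<1+1/(2k)$ and impossible for $\alpha>1+1/(2k)$. In this sense the sample complexity is
\[
N=\exp\Big(\Big(\frac{2k}{2k+1}+o(1)\Big)I\Big).
\]
\end{corollary}

This is immediate from Theorem~\ref{thm:main}, since $\err$ is nondecreasing.

\paragraph{Noise of known shape} If $\G$ is a single density, then $\Delta_2=0$ and the exponent is $4/5$. This covers uniform noise, which \citet{gao15a} used in their experiments.

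\paragraph{Noise of two possible shapes} Suppose the noise is either Gaussian or uniform. The two laws first differ in the fourth moment, so consistent estimation has exponent $8/9$. For $9/8<\alpha<5/4$, the minimax error is exactly $\frac14\log(\pi e/6)\approx0.088$ nats.

\paragraph{Gaussian copulas} Case (b) with Gaussian noise is a Gaussian copula with one nearly exact linear relation, involving all $d\ge3$ variables. The smallest eigenvalue $\lambda_{\min}$ of its correlation matrix is of order $\sigma^2$. For this family the threshold for consistent estimation is $\lambda_{\min}=N^{-5/2+o(1)}$.

\paragraph{Pairs behave differently} The assumption $d\ge3$ cannot be dropped from Theorem~\ref{thm:main}. Let $X$ be uniform on $[0,1]$ and $Y=X+\sigma\xi$, with $g$ known. The number of discordant pairs has mean $(1+o(1))\binom N2\sigma\E|\xi-\tilde\xi|$, where $\tilde\xi$ is an independent copy of $\xi$. Its variance is $O(N^2\sigma+N^3\sigma^2)$. It therefore estimates $\log\sigma$, and hence $I$, consistently for every $\alpha<2$.

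\section{Related Work}

\paragraph{MI estimators under strong dependence} The correction of \citet{gao15a} was followed by local Gaussian and local likelihood estimators \citep{gao15b,gao16}. \citet{gorle} computed the limiting bias of the Kraskov--St\"ogbauer--Grassberger estimator on a Gaussian channel when $N\asymp e^I$, and corrected it in that regime. These results concern specific estimators. \citet{mcallester} proved that distribution-free lower confidence bounds on MI are $O(\log N)$. That result allows arbitrary alternatives, so it does not say what can be estimated within a smooth model.

\paragraph{Ranks and unknown marginals} \citet{pal} analyzed rank-based MI estimation for a fixed distribution, and \citet{klaassen} established efficient estimation for a fixed bivariate Gaussian copula. The closest work to ours is that of \citet{singh} on Gaussian copulas. Their upper bound on the mean squared error is $O(d^2/(\lambda_{\min}^2N))$. It covers all correlation matrices, but for the family in Sec.~\ref{sec:examples} it requires $N\gg e^{4I}$, whereas we obtain the optimal exponent $4/5$. They also showed that, for $d=2$ and fixed $N$, the worst-case risk of rank-based estimators diverges as the correlation tends to one. Theorem~\ref{thm:lower} applies to all estimators, for $d\ge3$, and has the sharp exponent of $N$.

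\paragraph{Techniques} The calibration is a local version of the alternating conditional expectations of \citet{breiman}. Multiplying independently fitted residuals to remove bias is the idea behind the cross-fitting of \citet{newey}. Moment matching is a standard source of lower bounds \citep{lepski}. The factor $N^{-1/(2k)}$, and the use of polynomials to undo a known blur, are familiar from mixture estimation \citep{heinrich,wu}. What we add is the proof that, in this model, unknown marginals cost the same as a known blur of width $N^{-1+o(1)}$.

\section{Conclusion}

For smooth monotone relationships among three or more variables with unknown marginals, the exponential cost found by \citet{gao15a} is unavoidable. Its exponent does not depend on the dimension or on the form of the relationship. It depends only on how many moments are needed to determine the entropy of the noise.

Several questions remain open. We have not determined the error at the thresholds $\alpha=1+1/(2k)$ themselves, or the analogous staircase for pairs. Our lower bound assumes that the partial derivatives never vanish. Finally, Algorithm~\ref{alg} shows that the exponents are attainable, but its constants are very large and we make no claim about its performance at practical sample sizes.

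\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $Z^i=(X^i,Y^i)$, $W^i$ and $\xi^i$ for the $i$-th sample, and $\mathbf Z$, $\mathbf W$ for the whole latent and observed samples. Constants may depend on $p,f,g_0,g_1,k,\alpha$, but not on $N$ or on the parameter $\lambda$ below.

\paragraph{A reduction} We may assume that $g_1\ge c_0e^{-|t|/L}$ for some $c_0>0$, with both densities at most $Ce^{-|t|/L}$. To see this, let $g_L(t)=e^{-|t|/L}/(2L)$ and take a bounded interval on which $g_0$ has positive mass. The Gram matrix of $1,t,\dots,t^{k-1}$ under $g_0$ on this interval is invertible. Hence there is a bounded function $b$ such that $bg_0$ and $g_L$ have the same moments of orders $0,\dots,k-1$. For small $\epsilon>0$, the function $(1-\epsilon b)g_0+\epsilon g_L$ is a density with the required bounds, and these moments agree with those of $g_0$. Compare both original densities with it and use the triangle inequality.

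Put $g_\lambda=(1-\lambda)g_0+\lambda g_1$ and
\[
G(t)=\int_{-\infty}^t\frac{(t-y)^{k-1}}{(k-1)!}(g_1-g_0)(y)\,dy,
\]
so that $G^{(k)}=g_1-g_0$. The same integral over all of $\R$ vanishes because the moments agree. Hence $|G(t)|\le Ce^{-|t|/L}$, and
\begin{equation}\label{eq:G}
\int G^2/g_\lambda\le C/\lambda .
\end{equation}

\paragraph{The random transformation} Choose $\gamma\in(0,1)$ with $\alpha>1+\gamma+1/(2k)$. Put $r=N^{-1-\gamma}$, $\varrho=r/\log N$ and $M_0=\lceil11/\gamma\rceil$. Let $\chi_0\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{c\in\mathbb Z}\chi_0(x-c)=1$. Define
\[
T_a^{-1}(w)=w+\varrho\sum_{c\in\mathbb Z}\theta_{a,c}\,\chi_0(w/r-c),
\]
where the coefficients $\theta_{a,c}$ are independent with density proportional to $(1-\theta^2)_+^{2k+2}$. Then $|T_a(z)-z|\le\varrho$ and $|T_a'-1|=O(1/\log N)$.

Let $Q_\lambda$ be the law of $\mathbf W$ under noise $g_\lambda$, and let $S_i=((g_1-g_0)/g_\lambda)(\xi^i)$. For any event $A$, the derivative of $Q_\lambda(A)$ is $\E_\lambda[\mathbf 1_A\sum_iS_i]$. Thus
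\begin{equation}\label{eq:path}
\mathrm{TV}(Q_0,Q_1)\le\frac1N+\int_{N^{-2}}^1\E_\lambda\Big|\sum_i\E_\lambda[S_i\mid\mathbf W]\Big|\,d\lambda .
\end{equation}
Fix $\lambda\ge N^{-2}$ and drop the subscript. We have $\E S_i=0$ and $|S_i|\le CN^2$.

\paragraph{The graph of near ties} Join two samples by an edge of color $a$ if they are consecutive in coordinate $a$ and $|W^i_a-W^j_a|\le2r$. Parallel edges are kept and count as a cycle. An \emph{$a$-group} is a maximal path of color $a$, possibly a single vertex. Sample $i$ \emph{uses} $\theta_{a,c}$ if $|W_a^i-cr|<r$. Different $a$-groups use disjoint coefficients $\theta_{a,c}$. So the posterior of $\theta$ factors over the connected components, and $\E[S_i\mid\mathbf W]$ depends only on the observations in the component of $i$.

In case (a), call a sample \emph{exposed} if one of its observed inputs is within $r$ of $0$ or $1$. In case (b), call it exposed if one of them exceeds $\log N$ in absolute value. A component is \emph{good} if it is a tree with at most $M_0$ vertices, none of them exposed. Let $D_i=\E[S_i\mid\mathbf W]$ if the component of $i$ is good, and $D_i=0$ otherwise. We claim that
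\begin{equation}\label{eq:bad}
\E\big|\E[S_i\mid\mathbf W]-D_i\big|\le\E\big[|S_i|\,\mathbf 1\{\text{the component of $i$ is not good}\}\big]=O(r).
\end{equation}
Weighting by $|S_i|$ replaces the density of $\xi^i$ by $|g_1-g_0|$, which has mass at most $2$. The latent samples remain independent, with bounded one- and two-dimensional marginal densities. An edge forces two latent coordinates to be within $4r$. If the component of $i$ is not good, it contains one of three configurations, each of which has boundedly many shapes.
\begin{itemize}
\item A tree through $i$ with $M_0$ edges. These contribute $O((Nr)^{M_0})=O(r)$.
\item A path with $v\le M_0$ vertices from $i$ to an exposed sample. These contribute $O(N^{v-1}r^v)=O(r)$.
\item A cycle joined to $i$ by a possibly empty path, with $v\le M_0$ vertices in all. No cycle is monochromatic, so two edges of different colors meet at some vertex of the cycle. Integrate out the path, then that vertex, then the rest of the cycle. The special vertex costs $O(r^2)$ by the bound on two-dimensional marginals, and every other edge costs $O(r)$. The contribution is again $O(N^{v-1}r^v)$.
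\end{itemize}
This proves \eqref{eq:bad}. Since $\E S_i=0$, the integrand in \eqref{eq:path} is at most
\begin{equation}\label{eq:integrand}
\Big(\Var\sum_iD_i\Big)^{1/2}+O(Nr).
\end{equation}

\paragraph{Integration by parts} Fix $\mathbf W$ such that the component of $i$ is good, and root this component at $i$. Regard its latent points $Z^j=T^{-1}(W^j)$ and residuals $t_j=Y^j-f(X^j)$ as functions of the boundedly many coefficients that it uses. The posterior density of these coefficients is proportional to
\[
\Pi(\theta)\prod_jg_\lambda(t_j/\sigma),
\]
where $\Pi$ is their prior density times $\prod_j\big(p(X^j)\prod_a(T_a^{-1})'(W_a^j)\big)$. No sample is exposed, so the logarithm of this last product has bounded $\theta$-derivatives of orders $1,\dots,k$.

For each vertex $j$ choose a color $a(j)$ other than that of the edge to its parent, with any color allowed at the root. The $a(j)$-group of $j$ consists of $j$ and some of its descendants. Let $V_j$ be the constant vector field that raises, at unit speed, all coefficients $\theta_{a(j),c}$ used by this group. Because the bumps sum to one, $V_j$ moves coordinate $a(j)$ of the group's latent points at speed $\varrho$ and moves no other latent coordinate.

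With ancestors listed first, the matrix $(\varrho^{-1}V_jt_{j'})$ is therefore triangular. Its diagonal entries are $1$ or $-\partial_{a(j)}f(X^j)$, so they are bounded away from zero. Inverting the matrix gives a vector field $V$, bounded together with its derivatives, such that $Vt_i=\varrho$ and $Vt_j=0$ for $j\ne i$. Let $V^*\Pi=-\mathrm{div}(\Pi V)$. Integrating by parts $k$ times gives
\[
\int\Pi\;G^{(k)}(t_i/\sigma)\prod_{j\ne i}g_\lambda(t_j/\sigma)\,d\theta
=\Big(\frac\sigma\varrho\Big)^k\int\big((V^*)^k\Pi\big)\,G(t_i/\sigma)\prod_{j\ne i}g_\lambda(t_j/\sigma)\,d\theta .
\]
There are no boundary terms, since the prior vanishes to order $2k+2$. For nonsmooth $g_0,g_1$ the identity follows by mollification. Indeed, $\theta\mapsto(t_j)_j$ is a submersion on a compact cube, so both sides are $L^1$-continuous in each factor.

We have $|(V^*)^k\Pi|\le C\,\Pi\sum(1-\theta_{a,c}^2)^{-k}$, where the sum is over the coefficients used. By Jensen's inequality,
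\begin{equation}\label{eq:Jensen}
\E D_i^2\le C\Big(\frac\sigma\varrho\Big)^{2k}\E\Big[\frac{G^2}{g_\lambda^2}(\xi^i)\sum(1-\theta_{a,c}^2)^{-2k}\Big].
\end{equation}

The set of coefficients used depends on $\theta$, so we enlarge it. Link two samples if their latent values are within $4r$ in some coordinate, and call the resulting components \emph{clusters}. Say that $\theta_{a,c}$ is \emph{near} sample $j$ if $|Z_a^j-cr|\le2r$. These notions depend only on $\mathbf Z$. Each component of the near-tie graph lies in one cluster and uses only coefficients near that cluster. At most $5d$ coefficients are near any one sample.

Given $Z^i$, counting paths shows that the expected size of the cluster of $i$ is at most $\sum_{v\ge0}(CNr)^v\le2$. Also $\theta$ is independent of $\mathbf Z$, and $\E(1-\theta_{a,c}^2)^{-2k}<\infty$. So \eqref{eq:G} and \eqref{eq:Jensen} give
\[
\E D_i^2\le v_\lambda:=C(\sigma/\varrho)^{2k}/\lambda .
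\]

\paragraph{The variance} All clusters have at most $M_0$ points, except on an event of probability $O(N(Nr)^{M_0})=O(N^{-10})$. Since $|D_i|\le CN^2$, this event contributes $O(N^{-3})$ to the bounds below.

The variable $D_j$ is determined by the latent points in the cluster of $j$ and the coefficients near them. No coefficient is near two clusters. Given $\mathbf Z$, the sums over different clusters are therefore independent, and Cauchy--Schwarz gives
\[
\E\,\Var\Big(\sum_jD_j\,\Big|\,\mathbf Z\Big)\le M_0Nv_\lambda+O(N^{-3}).
\]

Next, $\bar D_j=\E[D_j\mid\mathbf Z]$ depends only on the cluster $\mathcal C_j$ of $j$, and $\E\bar D_j^2\le v_\lambda$. By the Efron--Stein inequality \citep{steele}, the variance of a function of independent variables is at most half the sum over $i$ of its expected squared change when the $i$-th variable is resampled. Let $\mathcal C_j^i$ be the cluster of $j$ after $Z^i$ is resampled. The term $\bar D_j$ changes only if $i\in\mathcal C_j\cup\mathcal C_j^i$. Outside the exceptional events, this holds for at most $2M_0$ values of $j$. By Cauchy--Schwarz and the symmetry between the two configurations,
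\[
\Var\sum_j\bar D_j\le C\sum_j\E\Big[\bar D_j^2\,\mathbf 1\{|\mathcal C_j|\le M_0\}\sum_i\mathbf 1\{i\in\mathcal C_j\cup\mathcal C_j^i\}\Big]+O(N^{-3}).
\]
Given $\mathbf Z$, an index $i\notin\mathcal C_j$ enters $\mathcal C_j^i$ only if the new point is linked to a point of $\mathcal C_j$. This has probability $O(M_0r)$. The inner sum thus has bounded conditional mean.

Altogether, $\Var\sum_jD_j\le CNv_\lambda+O(N^{-3})$. Substituting into \eqref{eq:integrand} and \eqref{eq:path},
\[
\mathrm{TV}(Q_0,Q_1)\le o(1)+C\sqrt N\,\big(N^{1+\gamma-\alpha}\log N\big)^k\int_0^1\lambda^{-1/2}\,d\lambda ,
\]
which tends to $0$ by the choice of $\gamma$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The estimator does not depend on $T$. Fix any sequence $(\sigma,g)=(\sigma_N,g_N)$ allowed in $\PN(\alpha)$. The limiting bound that we obtain will not depend on this sequence. Put $\ell=(\log N)^2$ and condition every noise variable on $|\xi|\le\ell$. This changes the law of the sample, and each fixed moment of $\xi$, by less than any power of $1/N$. We call such errors negligible and omit them. From now on, $F_a$ and $U$ refer to the conditioned model.

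\subsection{Local Coordinates}

Since $\nabla f\ne0$ almost everywhere, $f(X)$ has a density $q$. Call an interior point $x^0$ \emph{regular} if all $\partial_af(x^0)\ne0$ and $q$ is smooth and positive near $f(x^0)$. Almost every anchor is regular. This is clear in case (b). In case (a), the critical values of $f$ on the cube and on all its faces form a compact set, which is null by Sard's theorem. Off this set $q$ is smooth, by a partition of unity and a change of variables. Finally, $q(f(X))>0$ almost surely.

Condition on a regular anchor input $x^0$, and let $u^0$ be the image of $(x^0,f(x^0))$ under $(F_a)_a$. Constants may depend on $x^0,p,f,L$ and the fixed parameters of the algorithm. ``Whp'' means with probability tending to one.

On a box of fixed size around $u^0$, write $x=(F_a^{-1}(u_a))_{a\le m}$ and define
\[
\Phi(u)=F_d^{-1}(u_d)-f(x),\quad \Gamma(\ul u)=F_d(f(x)),\quad \tau(\ul u)=\sigma F_d'(f(x)),\quad \nu(\ul u)=(-\nabla\Gamma(\ul u),1).
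\]
On this box $\Phi(U)=\sigma\xi$, and $U$ has density $\rho(u)\,\sigma^{-1}g(\Phi(u)/\sigma)$ for a smooth function $\rho$. Because $\sigma\ell\to0$, the functions $\Phi,\rho,\Gamma$ and $\tau/\sigma$ have derivatives of each order bounded uniformly in $N$. Moreover $\rho$, $\tau/\sigma$, and all $|\partial_a\Phi|$ and $|\nu_a|$ are bounded below. Taylor's formula gives
\begin{equation}\label{eq:graph}
U_d=\Gamma(\ul U)+\tau(\ul U)\xi+O(\sigma^2\ell^2).
\end{equation}

Put
\[
\eta_0=\ell K^{-1/2},\qquad\eta_*=\ell(\sigma+1/K)\le2\eta_0 .
\]
By standard binomial and Poisson tail bounds, whp $|o-u^0|=O(\eta_0)$, the initial scale is uniformly within $O(\eta_0)$ of the identity, and all cells have length at most $\ell/K$. Whp all interior cells also have length at least $N^{-\delta/4}/K$, since the failure probability is at most $KN^{-M\delta/4}$.

The \emph{$h$-window} is the set where $|u_a-o_a|\le h$ for the coordinates under discussion. Statements about the $Ch_1$-window hold for every fixed $C$. The notation $O^*$ hides a negative power of the smallest radius in use. All radii are at least $\omega^{-2M-4}$, and the hidden exponent never exceeds $2d$. The hidden factor is therefore at most $N^{\delta/5}$. In particular $O^*(\eta_0)=O(N^{-1/4})$.

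\subsection{Calibration}

Let $\eta_*\le\eta=O(\eta_0)$. A scale $\varphi$ is \emph{$(h,\eta)$-calibrated} if it is uniformly within $O(\eta_0)$ of the identity, and there are polynomials $\psi_a$ of degree at most $s$ such that $\epsilon_a=\varphi_a-\psi_a$ satisfies $|\epsilon_a|\le\eta$ on the $h$-window. The initial scale is $(1/\omega,C\eta_0)$-calibrated with $\psi$ the identity. By equivalence of norms on polynomials, the $j$-th derivative of $\psi_a(u)-u$ is $O(\eta_0h^{-j})$ on the $h$-window.

Let $\pi(v)$ be the vector of monomials of degree at most $s$ in $(\ul v-\ul o)/h_1$.

\begin{lemma}[Fit]\label{lem:fit}
Let $\varphi$ be $(h,\eta)$-calibrated. There is a function $R^*(v)=v_d-P^*(\ul v)$, with $P^*$ a polynomial of degree at most $s$ that depends on $\varphi$ only through $\psi$, such that for $\ul U$ in the $Ch_1$-window
\begin{equation}\label{eq:Rstar}
\begin{aligned}
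R^*(\varphi(U))&=\tau(\ul U)\xi+\sum_a\nu_a(\ul U)\epsilon_a(U_a)+O^*(\eta_0\eta),\\
\nabla R^*(\varphi(U))&=\nu(\ul U)+O^*(\eta_0).
\end{aligned}
\end{equation}
Whp the output of $\textsc{Fit}(\varphi,h)$ satisfies
\begin{equation}\label{eq:normal}
P-P^*=\pi^\top\hat A^{-1}\hat b,\qquad\|\hat A^{-1}\|=O(h_1^{-m}),\qquad\hat b=\E_n[(w\pi R^*)(\varphi(U))].
\end{equation}
Moreover, on the $Ch_1$-window we have $R(\varphi(U))=O(\eta)$ and $|\partial_aR|\asymp1$, and the derivatives of $R$ of order $j\ge0$ are $O(h_1^{1-j})$.
\end{lemma}

\begin{proof}
The map $\psi$ carries the graph of $\Gamma$ to the graph of
\[
\ul v\mapsto\psi_d\big(\Gamma(\psi_1^{-1}(v_1),\dots,\psi_m^{-1}(v_m))\big).
\]
This function is defined on a window of radius comparable to $h$, and its derivatives of order $j\ge1$ are $O(h^{1-j})$. Let $P^*$ be its Taylor polynomial of degree $s$ at $\ul o$. On the $Ch_1$-window, the remainder and its gradient are $O(\omega^{-s})=O(N^{-4})$. Hence
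\[
R^*(\psi(U))=\psi_d(U_d)-\psi_d(\Gamma(\ul U))+O(N^{-4}).
\]
Now \eqref{eq:Rstar} follows from \eqref{eq:graph}, the bound $\psi_a'=1+O(\eta_0/h)$, and a Taylor expansion from $\psi(U)$ to $\varphi(U)$.

The normal equations give the formula in \eqref{eq:normal} with $\hat A=\E_n[(w\pi\pi^\top)(\varphi(U))]$. By Hoeffding's inequality, whp $\hat A=\E[(w\pi\pi^\top)(U)]+O(\eta_0/h_1)$. The main term has least eigenvalue of order $h_1^m$, because the density of $\ul U$ is bounded above and below near $\ul o$. In the same way $\E_nw(\varphi(U))\asymp h_1^m$, so $\hat b=O(h_1^m\eta)$. The derivatives of $P-P^*$ of order $j$ are therefore $O(\eta h_1^{-j})$, which gives the remaining claims.
\end{proof}

\begin{lemma}[Update]\label{lem:update}
Fix a $(h,\eta)$-calibrated $\varphi$ and a fit $R$ satisfying Lemma~\ref{lem:fit}. There are polynomials $\psi_a^+$ of degree at most $s$, which do not depend on the update batches and are within $O(\eta_0)$ of the identity on the $3h_2$-window, with the following property. Whp every updated cell receives at least $N^{\delta/2}$ retained samples. Given such counts, the output of $\textsc{Update}(\varphi,R,h)$ satisfies, on the $h_2$-window,
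\begin{equation}\label{eq:update}
\varphi_a^+(u)=\psi_a^+(\bar u)+\zeta_a(u)+O(\eta^2/h_2).
\end{equation}
The $\zeta_a$ are constant on cells, centered, bounded by $O(\eta)$, and independent across cells and coordinates. Whp they are all $O(\eta\ell N^{-\delta/4})$.
\end{lemma}

\begin{proof}
Fix $a$. The updated cells cover the $h_2$-window and lie in the $3h_2$-window. A retained sample in such a cell has $U_{a^*}$ in the $h$-window and its other coordinates in the $2h_1$-window. Since $\Phi(U)=O(\sigma\ell)$ and $|\partial_{a^*}\Phi|$ is bounded below, the sample lies in the $Ch_1$-window for a suitable $C$. We restrict all expectations to that window, where the indicator in $w_a$ equals one.

Put $Q=R/\partial_aR$. Its derivatives of order $j$ are $O(h_1^{1-j})$. Also $R(\psi(U))=O(\eta)$, so $\partial_aQ(\psi(U))=1+O(\eta/h_1)$. When we expand around $\psi(U)$, the old error $\epsilon_a$ therefore cancels:
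\begin{equation}\label{eq:cancel}
\varphi_a(U_a)-Q(\varphi(U))=\psi_a(U_a)-B(U)+O(\eta^2/h_1),
\end{equation}
where
\[
B(U)=Q(\psi(U))+\sum_{b\ne a}\partial_bQ(\psi(U))\,\epsilon_b(U_b)=O(\eta).
\]
For $u$ in the $3h_2$-window define
\[
D(u)=\E[w_a(\psi(U))\mid U_a=u],\qquad S(u)=\E[w_a(\psi(U))B(U)\mid U_a=u]/D(u).
\]
Clearly $S=O(\eta)$. We claim that
\begin{equation}\label{eq:smooth}
D\asymp h_1^{d-2},\qquad D^{(j)}=O(h_1^{d-2-j}),\qquad S^{(j)}=O(h_1^{-j}).
\end{equation}

Since $U_a$ is uniform, these conditional expectations are integrals against the density of $U$. Consider the term containing $\epsilon_b$. As $d\ge3$, there is a third coordinate $c\ne a,b$. Substitute $t=\Phi(u)$ for $u_c$. The term becomes
\[
\int\sigma^{-1}g(t/\sigma)\,\epsilon_b(u_b)\,\Xi\big(u_a,t,(u_i)_{i\ne a,c}\big)\,dt\prod_{i\ne a,c}du_i .
\]
Here $\Xi$ is smooth, its derivatives of order $j$ are $O(h_1^{-j})$, and its support in the variables $u_i$ has volume $O(h_1^{d-2})$. The two rough factors no longer depend on $u_a$, so we may differentiate under the integral. The same substitution with $c=a^*$ handles $D$ and the term without $\epsilon_b$, and it gives the lower bound on $D$. This proves \eqref{eq:smooth}.

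Let $\psi_a^+$ be $\psi_a$ minus the Taylor polynomial of $S$ of degree $s$ at $o_a$. On the $3h_2$-window, $\psi_a^+=\psi_a-S+O(N^{-4})$, which is within $O(\eta_0)$ of the identity.

Consider the mean of the left side of \eqref{eq:cancel} for a retained sample in a given cell. This quantity stays within $O(\eta)$ of a constant. The weights $w_a(\varphi(U))$ and $w_a(\psi(U))$ differ by $O(\eta/h_1)$, and only on a set of conditional probability $O(h_1^{d-2})$. Exchanging them therefore changes the mean by $O(\eta^2/h_1)$. So the mean equals
\[
\frac{\int_{\rm cell}D\,(\psi_a-S)}{\int_{\rm cell}D}+O(\eta^2/h_1)=\psi_a^+(\bar u)+O(\eta^2/h_2).
\]
The last step uses that the cell has length at most $\eta$, that $D'/D=O(1/h_1)$, and that $(\psi_a^+)''=O(1/h_2)$.

The expected number of retained samples in an updated cell is at least a constant times $nN^{-\delta/4}K^{-1}h_1^{d-2}$, hence at least a constant times $N^{11\delta/20}$. Chernoff's bound gives the claim about the counts. Given the counts, the retained samples are independent, and they are identically distributed within each cell. Let $\zeta_a$ be the cell average minus its mean. Hoeffding's inequality and a union bound give the final claim.
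\end{proof}

An update moves $\varphi$ by $O(\eta)$, so $\varphi^+$ stays within $O(\eta_0)$ of the identity. By \eqref{eq:update}, it is whp $(h_2,\,C\eta_*+N^{-\delta/5}\eta)$-calibrated. After $M\ge5/\delta$ rounds we therefore have $\eta=O(\eta_*)$.

\subsection{Moments of the Noise}

Let $h$ now denote the radius passed to the last fit. The scales $\varphi^{(0)},\dots,\varphi^{(k)}$ share the same polynomials $\psi=\psi^+$. Since $\psi_a'=1+O^*(\eta_0)$, Lemma~\ref{lem:update} gives, on the $h$-window,
\begin{equation}\label{eq:replicate}
\varphi_a^{(j)}-\psi_a=e_a+\zeta_a^{(j)}+O^*(\eta_0\eta_*).
\end{equation}
Given the earlier steps and the counts, the $\zeta^{(j)}$ are independent. Write $\nu\cdot e=\sum_a\nu_a(\ul U)e_a(U_a)$, and define $\nu\cdot\zeta^{(j)}$ in the same way. Let $\E_U$ integrate over one fresh sample only.

\begin{lemma}[Residuals]\label{lem:res}
Whp the last fit satisfies, for $\ul U$ in the $Ch_1$-window and $0\le j\le k$,
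\[
R(\varphi^{(j)}(U))=\tau\xi+\nu\cdot e+\nu\cdot\zeta^{(j)}+O^*(\eta_0\eta_*),\qquad\nabla R(\varphi^{(0)}(U))=\nu+O^*(\eta_0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Rstar} and \eqref{eq:replicate}, both statements hold with $R^*$ in place of $R$. By \eqref{eq:normal}, it suffices to show that $\hat b=O^*(\eta_0\eta_*)$. Using $\varphi^{(0)}(U)=U+O(\eta_0)$ and Hoeffding's inequality, whp
\[
\hat b=\E_U\big[(w\pi)(U)\,(\tau\xi+\nu\cdot e+\nu\cdot\zeta^{(0)})\big]+O^*(\eta_0\eta_*).
\]
The term with $\xi$ is negligible, because $\xi$ is independent of $\ul U$ and has negligible mean. The other terms have the form $\int\Xi_a\,(e_a+\zeta_a^{(0)})\,du$, where $\Xi_a(u)=\E_U[w\pi\nu_a\mid U_a=u]$. By the substitution used for \eqref{eq:smooth}, $\Xi_a$ is bounded and $O(1/h_1)$-Lipschitz.

The function $e_a$ integrates to zero over each cell, so it contributes $O(\eta_*^2/h_1)$. The contribution of $\zeta_a^{(0)}$ is a sum of independent centered terms, with total variance $O(\eta_*^2\ell/K)=o(\eta_0^2\eta_*^2)$. Chebyshev's inequality finishes the proof.
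\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
Put $\tau_0=\tau(\ul u^0)$. Whp, for $2\le l\le k$,
\[
\hat\mu_l=\tau_0^l\big(\mu_l(g)+O(1/\omega)\big)+O^*(\eta_0\eta_*^l).
\]
\end{lemma}

\begin{proof}
Each residual is $O(\eta_*)$, and $\beta_j$ is $K^{-j}$ times a fixed polynomial. By Lemma~\ref{lem:res} and Hoeffding's inequality, the numerator in \eqref{eq:mom} is whp within $O^*(\eta_0\eta_*^l)$ of
\[
\Psi_1=\E_U\Big[w(U)\sum_{j=0}^l\binom lj\beta_{l-j}(\nu)\prod_{i=1}^j(\tau\xi+\nu\cdot e+\nu\cdot\zeta^{(i)})\Big].
\]
The $\zeta^{(i)}$ are independent and centered, so the mean of $\Psi_1$ over them is
\[
\Psi_0=\E_U\Big[w(U)\sum_{j=0}^l\binom lj\beta_{l-j}(\nu)(\tau\xi+\nu\cdot e)^j\Big].
\]
The variance of $\Psi_1$ is the average covariance of its integrand at two independent samples $U,\tilde U$. Call the samples \emph{close} if $|U_a-\tilde U_a|\le3\ell/K$ for some $a$. This has probability $O(\ell/K)=o(\eta_0^2)$. Samples that are not close share no cell, so their covariance is zero. Hence $\Psi_1=\Psi_0+O(\eta_0\eta_*^l)$ whp.

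The variable $\Psi_0$ depends only on $o$ and the rulers. We study it conditionally on $o$ and the anchor alone, with the rulers extended to independent stationary processes on $\R$. Whp this extension changes no cell in the window. For fixed $U$, the variables $Ke_a(U_a)$ are independent copies of $\Lambda$. By the definition of $\beta_j$, the exponential generating function in $l$ of the mean of the inner sum is $e^{z\tau\xi}$. So the mean of $\Psi_0$ is $\mu_l(g)\,\E_U[w\tau^l]$.

To bound the variance of $\Psi_0$, note that, up to a negligible event, $e_a(u)$ is determined by the ruler points within $\ell/K$ of $u$. If $|u-\tilde u|>3\ell/K$, the number of Poisson points between these two neighborhoods is independent of the Poisson points inside them and has mean at least $\ell$. Its residue modulo $M$ is therefore uniform up to a negligible error. So $e_a(u)$ and $e_a(\tilde u)$ are independent up to a negligible error in total variation. The integrand has fourth moment $O(\eta_*^{4l})$, so samples that are not close have negligible covariance. As before, whp
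\[
\Psi_0=\mu_l(g)\,\E_U[w\tau^l]+O(\eta_0\eta_*^l).
\]

Finally, the denominator in \eqref{eq:mom} is whp $(1+O^*(\eta_0))\E_Uw$, with $\E_Uw\asymp h_1^m$. On the support of $w$ we have $\tau=\tau_0(1+O(1/\omega))$. Dividing gives the lemma.
\end{proof}

\subsection{From Moments to Mutual Information}

Since $\sigma\ge N^{-\alpha}$, the choice of $\delta$ gives
\[
N^{\delta/5}\,\eta_0\,(\eta_*/\sigma)^k\le2^k\ell^{k+1}N^{\delta/5-(1-\delta)/2+k(\alpha-1)_++k\delta}=O(N^{-\delta}).
\]
By Lemma~\ref{lem:mom}, whp $\hat\mu_l/\tau_0^l=\mu_l(g)+O(N^{-\kappa})$ for $2\le l\le k$. In particular $\hat\mu_2^{1/2}=(1+o(1))\,\sigma q(f(x^0))$, and the set \eqref{eq:set} contains the true $g$. The first $k$ moments of any two members of this set differ by at most $2/\log N$. By compactness of $\G$, their entropies differ by at most $\Delta_k+o(1)$. Hence $|\hat H-H(g)|\le\Delta_k/2+o(1)$.

The estimate of the denominator above also shows that $\hat c$ converges to the density of $\ul U$ at $\ul u^0$. This density is $p(x^0)/\prod_ap_a(x_a^0)$, where the $p_a$ are the marginals of $p$. So for every regular anchor, whp
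\[
\big|\hat\iota-\big(\iota(x^0)-\log\sigma-H(g)\big)\big|\le\frac{\Delta_k}2+o(1),
\qquad\iota(x)=\log\frac{p(x)}{\prod_ap_a(x_a)}-\log q(f(x)).
\]
The variable $\iota(X)$ is integrable, with mean $I(X)+H(f(X))$. By \eqref{eq:I},
\[
I=\E\iota(X)-\log\sigma-H(g)+o(1).
\]
Dominated convergence over the anchor inputs $X^1,\dots,X^J$ now gives
\[
\limsup_{N\to\infty}\Pr\big(|\hat I_J-I|>\Delta_k/2+\varepsilon\big)\le\Pr\Big(\Big|\frac1J\sum_{j=1}^J\iota(X^j)-\E\iota(X)\Big|>\frac\varepsilon2\Big).
\]
The right side does not depend on the sequence $(\sigma_N,g_N)$. By the law of large numbers, it tends to $0$ as $J\to\infty$. \qed

\end{document}
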